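\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pst}{\mathbb{P}_{\mathrm{st}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sharp threshold in sparse Poisson GLARMA models]{Variable selection in sparse Poisson GLARMA models with autoregressive terms: consistency below a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study sparse Poisson GLARMA models with working residuals, autoregressive and moving average parts of any fixed order, and possibly more covariates than observations. Let $\gamma$ be the sequence of coefficients of the infinite moving average representation. We assume bounded covariates satisfying a small-ball condition, and a compact parameter set with bounded linear predictors on which $\|\gamma\|_1\le\rho<1$. We prove error bounds and, under a minimal signal condition, exact support recovery for the global maximizer of the $\ell_0$-penalized likelihood among the parameters whose residuals are at most polynomial in the sample size. The constant $1$ cannot be increased. Indeed, there is an open set of ergodic GLARMA$(1,1)$ models with negative Lyapunov exponent, on which $\|\gamma\|_1$ comes arbitrarily close to $1$, and for which maximum likelihood is inconsistent on every compact neighbourhood of the true parameter. The main tool is an inequality of convex geometry. It replaces the usual uniform contraction of the filter by contraction in mean, each candidate filter being averaged under its own law.
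\end{abstract}

\maketitle

\section{Introduction}

Counts recorded over time, such as hospital admissions, transactions or sequencing reads, are usually serially dependent and often come with many candidate covariates. The Generalized Linear Autoregressive Moving Average (GLARMA) models studied by \cite{DDS03,DDS05} add a linear filter of past residuals to a Poisson regression. Their likelihood is computed by a simple recursion, and they are fitted by maximizing it, see \cite{DS15}.

We work with the version considered by \cite{LOS19}. Let $\FF_t=\sigma(Y_1,\dots,Y_t)$ and let $x_t=(1,x_{t,1},\dots,x_{t,p})'$ be deterministic covariates. Given $\FF_{t-1}$, the count $Y_t$ is Poisson with mean $\mu_t^\star=\exp(W_t^\star)$, where
\begin{equation}\label{eq:model}
W_t^\star=\beta^{\star\prime}x_t+Z_t^\star,\qquad Z_t^\star=\sum_{j=1}^{t-1}\gamma_j^\star E_{t-j}^\star,\qquad E_t^\star=Y_te^{-W_t^\star}-1 .
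\end{equation}
In a model whose orders are at most $d$, the coefficients are given by
\begin{equation}\label{eq:arma}
1+\gamma(z):=1+\sum_{j\ge1}\gamma_jz^j=\frac{1+\vartheta_1z+\dots+\vartheta_dz^d}{1-\phi_1z-\dots-\phi_dz^d}.
\end{equation}

Little is known about the estimators. \cite{DDS03,DDS05} studied the case of a single nonzero coefficient $\gamma_1$ and no covariates. \cite{LOS19} proposed a variable selection method for the general model with $p$ large and $\beta^\star$ sparse, and \cite{GLOS20} developed it further. The consistency theorem in these two papers again concerns a single coefficient, with no covariates and a known intercept, and the general case is left open. With a single coefficient, each zero count resets the recursion. Autoregressive terms remove this property.

The general theory of observation-driven models asks that the filter forget its initial value, see \cite{SM06}, \cite{DDM13}, \cite{Win13}, \cite{BGKW18} and \cite{SDR21}. For $\gamma_j=\gamma_1\phi^{j-1}$, the condition of \cite{BGKW18} reads
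\[
\EE\log\sup_w|\phi-\gamma_1Y_te^{-w}|<0,
\]
where $w$ ranges over the state space. If $\gamma_1<0$, the state is unbounded below and the left side is $+\infty$, however small $|\gamma_1|$ is. The difficulty is real: a filter started too low produces a large residual, which sends it lower still, and it diverges.

Our aim is to find out how far likelihood methods can be trusted in model \eqref{eq:model}--\eqref{eq:arma}. The answer involves $\|\gamma\|_1=\sum_j|\gamma_j|$.
\begin{itemize}
\item Suppose that $\|\gamma\|_1\le\rho<1$ on the parameter set. Under boundedness and design conditions, Theorem~\ref{theo:main} bounds the error of the penalized maximum likelihood estimator and shows that it recovers the support of $\beta^\star$ when the nonzero coefficients are large enough. The orders and the signs of the $\gamma_j$ are arbitrary, and $p$ may exceed $n$. The maximization is restricted to parameters with polynomially bounded residuals. This restriction can be dropped for nonnegative coefficients, and for nondegenerate GLARMA$(1,1)$ models with $p$ fixed.
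\item The same statement is false for every $\rho>1$. Theorem~\ref{theo:sharp} gives an open set of ergodic GLARMA$(1,1)$ models, reaching down to $\|\gamma\|_1=1$, in which the maximum likelihood estimator is inconsistent on every compact neighbourhood of the true parameter. In these models the filter has a negative Lyapunov exponent.
\end{itemize}

We do not use a uniform law of large numbers for the likelihood. Instead we bound the sum, over all samples, of the maximized likelihood, a quantity introduced by \cite{Sht87}. Its link with intrinsic volumes was found by \cite{Mou23} for Gaussian location models. Here we propagate the $\ell_1$-intrinsic volumes of \cite{Lei12} through a nonlinear recursion. We also borrow three familiar devices: fractional powers of likelihood ratios \citep{BC91}, averaging a candidate with the truth \citep{vdG93}, and small-ball lower bounds \citep{Men15}.

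Section~\ref{sec:inference} defines the estimators and states the results. Section~\ref{sec:proofs} contains the proofs.

\section{Statistical inference}\label{sec:inference}

\subsection{Estimation procedure}

For $\delta=(\beta,\gamma)$, let $W_t(\delta)$, $Z_t(\delta)$ and $E_t(\delta)$ be computed from the observed counts by \eqref{eq:model}, with $\delta$ in place of $\delta^\star=(\beta^\star,\gamma^\star)$. Put $r_t(\delta)=1+E_t(\delta)\ge0$ and $r_t^\star=r_t(\delta^\star)$. Up to a term free of $\delta$, the log-likelihood is
\[
L_n(\delta)=\sum_{t=1}^n\big(Y_tW_t(\delta)-e^{W_t(\delta)}\big).
\]
We write $\|\beta\|_0$ for the number of nonzero coefficients among $\beta_1,\dots,\beta_p$, and $\|\delta\|=\|\beta\|_2+\|\gamma\|_1$.

Fix $d\ge1$, $B\ge1$ and $\phi_0,\kappa,\rho\in(0,1)$. In the following assumptions, $p$, $\bar s$, $\Theta$, $\delta^\star$ and the covariates may depend on $n$.

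\begin{enumerate}
\item[(A1)] $\Theta$ is a compact subset of $\RR^{p+1}\times\ell^1$ containing $\delta^\star$. Each $\delta\in\Theta$ satisfies $\|\beta\|_0\le\bar s$, $\max_{t\le n}|\beta'x_t|\le B$ and $\|\gamma\|_1\le B$. Moreover, $\gamma$ has the form \eqref{eq:arma} with a denominator that has no zero in $\{|z|<1/\phi_0\}$.
\item[(A2)] We have $|x_{t,i}|\le1$ and $(\bar s+1)\log(n(p+1))=o(n)$. For each $u\in\RR^{p+1}$ with $\|u\|_0\le2\bar s$, at least $\kappa n$ indices $t\le n$ satisfy $|u'x_t|\ge\kappa\|u\|_2$.
\item[(A3)] Each $\delta\in\Theta$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[(i)] $\|\gamma\|_1\le\rho$;
\item[(ii)] all $\gamma_j$ are nonnegative, and the coefficients of $\pi(z)=\gamma(z)/(1+\gamma(z))$ satisfy $\|\pi\|_1\le\rho\,e^{\underline w(\delta)/2}$, where $\underline w(\delta)=\min_{t\le n}\beta'x_t-\|\gamma\|_1$.
\end{enumerate}
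\end{enumerate}

Since we estimate the sequence $\gamma$, the two polynomials in \eqref{eq:arma} may have common factors, and $d$ need only be an upper bound on the true orders. When $\bar s$ is bounded, the small-ball condition in (A2) amounts to a lower bound on the sparse eigenvalues of $n^{-1}\sum_tx_tx_t'$.

Condition (i) is the main case. Condition (ii) adds persistent positive dependence. It covers any nonnegative $\gamma$ for which $1+\gamma(z)$ has no zero in the closed unit disc, provided the mean counts are large enough. For instance, $\gamma_j=0.3\times0.9^{j-1}$ has $\|\gamma\|_1=3$ and $\|\pi\|_1=3/4$, and is covered when $\beta'x_t\ge2.5$ for all $t$.

\subsection{Variable selection}

Fix $\nu\ge6$ and put $M=n^\nu$. We call $\delta\in\Theta$ \emph{admissible} if $\max_{t\le n}r_t(\delta)\le M$. This only discards parameters whose recursion blows up on the data. For $\lambda\ge0$, possibly depending on the data, let
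\begin{equation}\label{eq:estimator}
\widehat\delta=(\widehat\beta,\widehat\gamma)\in\mathop{\mathrm{Argmax}}_{\delta\in\Theta\ \mathrm{admissible}}\big\{L_n(\delta)-\lambda\|\beta\|_0\big\}.
\end{equation}
The admissible set is compact and the criterion is upper semicontinuous, so a maximizer exists whenever this set is not empty. The selected variables are those with $\widehat\beta_i\ne0$. Our results concern this global maximizer. We make no claim about its computational cost, or about the two-stage Lasso procedure of \cite{LOS19}.

\subsection{Consistency results}

Put $s^\star=\|\beta^\star\|_0$ and
\[
\ell_n=\log\Big(n(p+1)\big(1+\max_{t\le n}Y_t\big)\Big).
\]
Let $\omega_n=1$ if all the sequences $\gamma$ in $\Theta$ are nonnegative, and $\omega_n=\log n$ otherwise.

\begin{theo}\label{theo:main}
Assume \textup{(A1)--(A3)}. There is a constant $C_0$, depending only on $d$, $B$, $\phi_0$, $\kappa$, $\rho$ and $\nu$, such that the following holds with probability tending to one. The parameter $\delta^\star$ is admissible, and every admissible $\delta$ satisfies
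\begin{equation}\label{eq:main}
L_n(\delta)-L_n(\delta^\star)\le C_0(\|\beta\|_0+1)\ell_n-\frac{n}{C_0\omega_n}\|\delta-\delta^\star\|^2 .
\end{equation}
Moreover, on the same event:
\begin{enumerate}[\upshape(a)]
\item If $\lambda\ge C_0\ell_n$, then $\|\widehat\delta-\delta^\star\|^2\le C_0\omega_n(s^\star+1)\lambda/n$.
\item If $\lambda\ge3C_0(s^\star+1)\ell_n$, and if each nonzero $\beta_i^\star$ with $i\ge1$ satisfies $|\beta_i^\star|^2\ge2C_0\omega_n\lambda/n$, then $\{i\ge1:\widehat\beta_i\ne0\}=\{i\ge1:\beta_i^\star\ne0\}$.
\end{enumerate}
\end{theo}

Lemma~\ref{lem:residuals} below shows that $\log(1+\max_{t\le n}Y_t)=o_P(n/\log n)$ in all cases. It also shows that $\max_{t\le n}Y_t\le n$ with probability tending to one when the $\gamma_j^\star$ are all nonnegative or all nonpositive. Inserting these bounds in Theorem~\ref{theo:main} gives the following.

\begin{coro}\label{coro:rates}
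Assume \textup{(A1)--(A3)}.
\begin{enumerate}[\upshape(a)]
\item If $p$ is fixed and $\lambda=0$, then $\|\widehat\delta-\delta^\star\|\to0$ in probability.
\item Suppose that $s^\star$ is bounded, that the nonzero $\beta_i^\star$, $i\ge1$, are bounded away from zero, and that $\log(p+1)=o(n/\log n)$. With $\lambda=(n\ell_n/\log n)^{1/2}$, the estimator is consistent and selects the true support with probability tending to one.
\item If the $\gamma_j^\star$ are all nonnegative or all nonpositive, and $\lambda=3C_0\log(n(p+1))$, then
\[
\|\widehat\delta-\delta^\star\|^2=O_P\Big(\omega_n\frac{(s^\star+1)\log(n(p+1))}{n}\Big).
\]
\end{enumerate}
\end{coro}

If all the sequences in $\Theta$ are nonnegative, then $r_t(\delta)\le e^{2B}Y_t$. The whole of $\Theta$ is then admissible with probability tending to one, so that the results apply to the unrestricted maximizer. The restriction can also be removed in the GLARMA$(1,1)$ model $\gamma_j=\gamma_1\phi^{j-1}$, for which $\|\gamma\|_1<1$ means $|\phi|+|\gamma_1|<1$. In this model we write $\theta=(\beta,\phi,\gamma_1)$ for the parameter.

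\begin{coro}\label{coro:11}
Let $p$ be fixed and assume \textup{(A2)} with $\bar s=p$. Let $\Theta$ be a fixed compact subset of $\{\theta:\phi\gamma_1\ne0,\ |\phi|+|\gamma_1|<1\}$ containing $\theta^\star$. Then any maximizer of $L_n$ over the whole of $\Theta$ converges in probability to $\theta^\star$.
\end{coro}

Theorem~\ref{theo:main} rests on three propositions. The first one is deterministic and is not specific to the Poisson law. Let $\psi\in\ell^1$, and let $g:\NN\times\RR\to\RR$ be of class $C^2$ in its second variable, with derivatives $g'$ and $g''$. For $y\in\NN^n$ and $\zeta\in\RR^n$, define $w_t=w_t(\zeta,y)$ by
\begin{equation}\label{eq:filter}
w_t=\zeta_t+\sum_{j=1}^{t-1}\psi_j\,g(y_{t-j},w_{t-j}).
\end{equation}
Write $y_{1:t}=(y_1,\dots,y_t)$. Given $\eps>0$ and weights $f_t(y_{1:t},w)\ge0$, put
\[
\bar f_t(y_{1:t},v)=\sup_{v\le w\le v+\eps}f_t(y_{1:t},w).
\]

\begin{prop}\label{prop:volume}
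Let $0\le\rho'<1$ and $G\ge0$. Suppose that, for all $t$, $y_{1:t-1}$ and $v$,
\begin{equation}\label{eq:own}
\sum_{y_t}\bar f_t(y_{1:t},v)\le1,\qquad\|\psi\|_1\sum_{y_t}\bar f_t(y_{1:t},v)\,|g'(y_t,v)|\le\rho'.
\end{equation}
Suppose also that $\|\psi\|_1|g''(y_t,\cdot)|\le G$ on $[v,v+\eps]$ whenever $\bar f_t(y_{1:t},v)>0$. Then, for every translate $K$ of $[-h,h]^n$,
\[
\sum_{y\in\NN^n}\ \sup_{\zeta\in K}\ \prod_{t=1}^nf_t\big(y_{1:t},w_t(\zeta,y)\big)\le\Big(1+\frac{G\eps}{1-\rho'}\Big)^n\Big(1+\frac{2h}{(1-\rho')\eps}\Big)^n .
\]
\end{prop}

In \eqref{eq:own}, the derivative at a state $v$ is averaged under the weights attached to that same state. For working residuals $|g'(y,v)|=ye^{-v}$, and its mean under the Poisson law with mean $e^v$ equals $1$ for every $v$. This explains the condition $\|\gamma\|_1<1$.

The other two propositions involve the divergence
\[
D_n(\delta)=\sum_{t=1}^nY_t\log\cosh\Big(\frac{W_t(\delta)-W_t^\star}{2}\Big).
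\]
From now on, $c$ and $C$ denote positive constants that may change from line to line. Except in Section~\ref{sec:proof_orbit}, they have the same dependencies as $C_0$.

\begin{prop}\label{prop:lik}
Under \textup{(A1)--(A3)}, with probability tending to one, every admissible $\delta$ satisfies
\[
L_n(\delta)-L_n(\delta^\star)\le C(\|\beta\|_0+1)\ell_n-c\,D_n(\delta)/\omega_n .
\]
\end{prop}

\begin{prop}\label{prop:ident}
Under \textup{(A1)} and \textup{(A2)}, with probability tending to one, every $\delta\in\Theta$ satisfies $1+D_n(\delta)\ge cn\|\delta-\delta^\star\|^2$.
\end{prop}

\subsection{Sharpness of the threshold}

Consider the GLARMA$(1,1)$ model without covariates, with $\theta=(\beta_0,\phi,\gamma_1)\in\RR\times(-1,1)\times\RR$. Its filter is
\begin{equation}\label{eq:T}
\begin{gathered}
W_1(\theta)=\beta_0,\qquad W_{t+1}(\theta)=T_\theta(Y_t,W_t(\theta)),\\
T_\theta(y,w)=\phi w+(1-\phi)\beta_0+\gamma_1(ye^{-w}-1).
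\end{gathered}
\end{equation}

\begin{theo}\label{theo:sharp}
Let $\sigma\in(0,1)$ and let $I\subset(0,1)$ be a compact interval. There exist $\alpha_0>0$ and $m_0$ such that the following holds whenever
\begin{equation}\label{eq:region}
\phi^\star\in I,\qquad e^{\beta_0^\star}\ge m_0,\qquad\gamma_1^\star=-(1-\phi^\star)(1+\alpha e^{-\beta_0^\star}),\qquad\alpha\in[\alpha_0/2,\alpha_0].
\end{equation}
\begin{enumerate}[\upshape(a)]
\item The Markov chain $(W_t^\star)$ has a unique stationary distribution, and
\[
\EE\big[\,|\partial_wT_{\theta^\star}(Y_t,W_t^\star)|^\sigma\,\big|\,\FF_{t-1}\big]\le1-\alpha_0e^{-\beta_0^\star}.
\]
\item Let $\Theta$ be any compact neighbourhood of $\theta^\star$. On an event of positive probability, every sequence of maximizers $\widehat\theta_n$ of $L_n$ over $\Theta$ satisfies
\[
\liminf_{n\to\infty}\|\widehat\theta_n-\theta^\star\|_2>0 .
\]
The same is true of the maximizers over the admissible part of $\Theta$.
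\end{enumerate}
\end{theo}

If $I$ has positive length, the set \eqref{eq:region} has nonempty interior. On it, $\|\gamma^\star\|_1=1+\alpha e^{-\beta_0^\star}$ comes arbitrarily close to $1$. Theorem~\ref{theo:main} therefore fails if any $\rho>1$ is allowed in (A3)(i), and the constant $1$ in Corollary~\ref{coro:11} cannot be increased either. By (a), contraction of the first moment cannot be replaced by contraction of a moment of any order $\sigma<1$, nor by negativity of the Lyapunov exponent. Sharpness is meant in this sense only: some models with $\|\gamma\|_1>1$ are covered by (A3)(ii), and we do not settle the case $\rho=1$.

The failure is caused by a second solution of the true recursion. This solution is repelling, depends on future counts, and fits the data better than $(W_t^\star)$ does.

\begin{prop}\label{prop:orbit}
Under \eqref{eq:region}, there are random variables $R_t<W_t^\star$ with $R_{t+1}=T_{\theta^\star}(Y_t,R_t)$, and a smooth deterministic function $\mathcal L$ with $\mathcal L'(0)>0$, such that:
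\begin{enumerate}[\upshape(a)]
\item $\PP(W_1^\star-R_1<\eta)>0$ for every $\eta>0$.
\item Almost surely, $n^{-1}\sum_{t\le n}\big(Y_t(R_t+h)-e^{R_t+h}\big)\to\mathcal L(h)$ for all $h\in\RR$, and $Y_te^{-R_t}\le t^5$ for all large $t$.
\item Almost surely,
$\lim_{\eta\to0}\limsup_{n\to\infty}\sup_{\|\theta-\theta^\star\|_2\le\eta}n^{-1}L_n(\theta)\le\mathcal L(0)$.
\end{enumerate}
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:volume}}

Put $A=1/((1-\rho')\eps)$. For a nonempty compact convex set $K\subset\RR^n$ and $J\subset\{1,\dots,n\}$, let $|K|_J$ be the $|J|$-dimensional volume of the projection of $K$ on the coordinates in $J$, with $|K|_\emptyset=1$. Define
\[
\Phi(K)=\sum_JA^{|J|}|K|_J,\qquad\Phi_0(K)=\sum_{J\not\ni1}A^{|J|}|K|_J,\qquad\Phi_1(K)=\sum_{J\not\ni1}A^{|J|}|K|_{J\cup\{1\}} .
\]
Thus $\Phi=\Phi_0+A\Phi_1$, and $\Phi$ is translation invariant. Let $S_n(K)$ be the sum to be bounded. We prove that, for every such $K$,
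\begin{equation}\label{eq:induction}
S_n(K)\le(1+AG\eps^2)^n\,\Phi(K).
\end{equation}
This is enough, since $\Phi([-h,h]^n)=(1+2Ah)^n$.

\emph{Slicing.} For $o\in[0,\eps)$ and $i\in\mathbb Z$, put $v_i=o+i\eps$ and $K_i=K\cap\{v_i\le\zeta_1\le v_i+\eps\}$. We keep only the nonempty slices. We claim that, for some $o$,
\begin{equation}\label{eq:slice}
\sum_i\Phi_1(K_i)=\Phi_1(K),\qquad\sum_i\Phi_0(K_i)\le\Phi_0(K)+\Phi_1(K)/\eps .
\end{equation}
The equality holds for every $o$, by additivity of volume. Fix $J\not\ni1$ and a point $z$ in the projection of $K$ on $J$. By convexity, $\{\zeta_1:\zeta\in K,\ \zeta_J=z\}$ is an interval, of length $l(z)$ say. If $o$ is uniformly distributed, this interval meets $1+l(z)/\eps$ cells of the grid on average. Integrating over $z$ shows that $\sum_i|K_i|_J$ has mean $|K|_J+|K|_{J\cup\{1\}}/\eps$. We sum over $J$ and choose $o$ for which the sum does not exceed its mean.

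\emph{Shearing.} For $b=(b_2,\dots,b_n)$, let $H_b\zeta=(\zeta_j+b_j\zeta_1)_{j\ge2}\in\RR^{n-1}$. We claim that
\begin{equation}\label{eq:shear}
\Phi(H_bK)\le\Phi_0(K)+A\|b\|_1\Phi_1(K).
\end{equation}
We use the following consequence of Cauchy's projection formula \citep[Section~5.3]{Sch14}. If $Q\subset\RR^{k+1}$ is compact and convex, and $Q|u^\perp$ is its orthogonal projection on $u^\perp$, then $u\mapsto\|u\|_2\,\mathrm{vol}_k(Q|u^\perp)$ is a seminorm.

Fix a nonempty $J\not\ni1$, and let $Q$ be the projection of $K$ on $J\cup\{1\}$. The projection of $H_bK$ on $J$ is the projection of $Q$ on $\{\zeta_1=0\}$ along $u=e_1-\sum_{j\in J}b_je_j$. Its volume is therefore the value of the seminorm at $u$. The triangle inequality gives
\[
|H_bK|_J\le|K|_J+\sum_{j\in J}|b_j|\,|K|_{(J\setminus\{j\})\cup\{1\}} .
\]
Multiplying by $A^{|J|}$ and summing over $J$ proves \eqref{eq:shear}. Applying \eqref{eq:shear} to $[-1,1]\times K'$, with $K'\subset\RR^{n-1}$ compact and convex, we also get
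\begin{equation}\label{eq:segment}
\Phi\big(K'+[-1,1]\,b\big)\le(1+2A\|b\|_1)\Phi(K').
\end{equation}

\emph{Induction.} For $n=0$, both sides of \eqref{eq:induction} equal $1$. Let $n\ge1$. Fix a slice $K_i$ and a value $y_1$ with $\bar f_1(y_1,v_i)>0$. For $\zeta\in K_i$, the sequence $(w_2,\dots,w_n)$ solves \eqref{eq:filter} with inputs $(\zeta_j+\psi_{j-1}g(y_1,\zeta_1))_{j\ge2}$. By Taylor's formula at $v_i$, these inputs lie in a translate of
\[
H_bK_i+[-1,1]\,b',\qquad\text{where }b_j=\psi_{j-1}g'(y_1,v_i)
\]
and $b'$ is a multiple of $(\psi_1,\dots,\psi_{n-1})$ with $\|b'\|_1\le G\eps^2/2$. With $y_1$ fixed, the weights $f_2,\dots,f_n$ satisfy the assumptions of the proposition. The induction hypothesis, \eqref{eq:segment} and \eqref{eq:shear} give the first line below, and \eqref{eq:own} and \eqref{eq:slice} give the second:
\begin{align*}
\frac{S_n(K)}{(1+AG\eps^2)^n}
&\le\sum_i\sum_{y_1}\bar f_1(y_1,v_i)\Big(\Phi_0(K_i)+A\|\psi\|_1|g'(y_1,v_i)|\,\Phi_1(K_i)\Big)\\
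&\le\sum_i\big(\Phi_0(K_i)+A\rho'\Phi_1(K_i)\big)\le\Phi_0(K)+(\eps^{-1}+A\rho')\Phi_1(K).
\end{align*}
Since $\eps^{-1}+A\rho'=A$, the last expression is $\Phi(K)$. \qed

\subsection{Two preliminary lemmas}

We assume (A1) and (A2), and take $n$ large. Put $\varrho=(1+\phi_0)/2$.

\begin{lemma}\label{lem:arma}
If each of $\gamma,\tilde\gamma$ is either zero or a sequence occurring in $\Theta$, then
\begin{equation}\label{eq:decay}
|\gamma_j-\tilde\gamma_j|\le C\varrho^j\max_{i\le2d}|\gamma_i-\tilde\gamma_i|,\qquad j\ge1 .
\end{equation}
For $0<h\le1/n$, the set $\Theta\cap\{\|\beta\|_0=s\}$ can be partitioned into at most $((p+1)/h)^{C(s+1)}$ cells of diameter at most $h$ for the norm $\|\beta\|_1+\|\gamma\|_1$.
\end{lemma}

\begin{proof}
Let $Q$ be the product of the two denominators in \eqref{eq:arma}. Its coefficients are bounded by $4^d$, and $|Q(z)|\ge(1-\phi_0/\varrho)^{2d}$ for $|z|\le1/\varrho$. The product $Q(z)(\gamma(z)-\tilde\gamma(z))$ is a polynomial of degree at most $2d$, so its coefficients are bounded by $C\max_{i\le2d}|\gamma_i-\tilde\gamma_i|$. Cauchy's estimate on $|z|=1/\varrho$ gives \eqref{eq:decay}.

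By (A1) and (A2), $\kappa\|\beta\|_2\le B$ on $\Theta$, and $s\le n$. For each of the at most $(p+1)^s$ supports, use a grid of mesh $ch/(s+1)$ on the $s+1$ free coordinates of $\beta$ and on $\gamma_1,\dots,\gamma_{2d}$.
\end{proof}

\begin{lemma}\label{lem:residuals}
The event $\Omega_n=\{\sum_{t\le n}r_t^\star\le2n\}$ has probability tending to one, and $\log(1+\max_{t\le n}Y_t)=o_P(n/\log n)$. If the $\gamma_j^\star$ are all nonnegative or all nonpositive, then $\PP(\max_{t\le n}Y_t\le n)\to1$.
\end{lemma}

\begin{proof}
All bounds below are uniform in $t$ and $n$. Given $\FF_{t-1}$, the variable $r_t^\star$ has mean $1$ and second moment $1+1/\mu_t^\star$. Also,
\begin{equation}\label{eq:Wbound}
|W_t^\star|\le2B+\sum_{j<t}|\gamma_j^\star|\,r_{t-j}^\star ,
\end{equation}
so that $\EE|W_t^\star|\le3B$. Splitting according to whether $\mu_t^\star<x^{-1/2}$, we get for $x\ge1$
\begin{equation}\label{eq:UI}
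\EE\big[r_t^\star\one\{r_t^\star>x\}\big]\le\PP\big(W_t^\star<-\tfrac12\log x\big)+2x^{-1/2}.
\end{equation}
Hence the $r_t^\star$ are uniformly integrable. Truncating the martingale differences $r_t^\star-1$ gives
\[
\EE\Big|\frac1n\sum_{t\le n}(r_t^\star-1)\Big|\le\frac{x}{\sqrt n}+2\sup_t\EE\big[r_t^\star\one\{r_t^\star>x\}\big],
\]
and so $\PP(\Omega_n)\to1$.

By \eqref{eq:Wbound}, the $W_t^\star$ are uniformly integrable as well. The right side of \eqref{eq:UI} is thus $o(1/\log x)$, and $\PP(r_t^\star>x)=o(1/(x\log x))$. A union bound gives $\max_{t\le n}r_t^\star=o_P(n/\log n)$. The second claim follows from $Y_t=r_t^\star e^{W_t^\star}$ and \eqref{eq:Wbound}.

If $\gamma^\star\le0$, then $\mu_t^\star\le e^{2B}$ and $\PP(Y_t>n)\le C/n^2$. If $\gamma^\star\ge0$, then $\mu_t^\star\ge e^{-2B}$ and $\EE\exp(4Br_t^\star)\le C$. With probability tending to one we then have $\max_{t\le n}r_t^\star\le(\log n)/(2B)$, and hence $Y_t\le C\sqrt n\log n$ for all $t\le n$.
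\end{proof}

\subsection{Proof of Proposition~\ref{prop:lik}}

Put $\rho'=(1+\rho)/2$, and fix $\xi>0$ such that
\[
\xi e^{B/2}+(1+\xi)^2\rho\le\rho'.
\]
Let $\mathsf p(y;\mu)=e^{-\mu}\mu^y/y!$. We regard $\mu_t^\star$ as a function of $y_{1:t-1}$.

\emph{Step 1: modified weights.} For $\tau\in(0,1/2]$, define
\[
q_t(y,w)=\mathsf p(y;e^w)^{1-\tau}\,\mathsf p\big(y;(e^w+\mu_t^\star)/2\big)^\tau .
\]
Since $(1+e^u)/2=e^{u/2}\cosh(u/2)$, we have
\begin{equation}\label{eq:X}
X(\delta):=\sum_{t=1}^n\log\frac{q_t(Y_t,W_t(\delta))}{\mathsf p(Y_t;\mu_t^\star)}=\Big(1-\frac\tau2\Big)\big(L_n(\delta)-L_n(\delta^\star)\big)+\tau D_n(\delta).
\end{equation}
Write $\mu=e^w$ and $k=(\mu+\mu_t^\star)/(2\mu)\ge1/2$. Then
\begin{equation}\label{eq:q}
q_t(y,w)=e^{-H}\mathsf p(y;\mu k^\tau),\qquad H=\mu(1-\tau+\tau k-k^\tau)\ge\mu\tau(\sqrt k-1)^2,
\end{equation}
where we used Bernoulli's inequality $k^\tau\le1+2\tau(\sqrt k-1)$.

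Let $\mu_0=e^{-2B-2}$ if $\omega_n=1$, and $\mu_0=1/(eM)$ otherwise. We take $\tau=c_1/\omega_n$ with a small constant $c_1$, and claim that for $n$ large
\begin{equation}\label{eq:tau}
e^{-H}|k^\tau-1|\le\xi\qquad\text{for all }\mu\ge\mu_0,\ k\ge1/2 .
\end{equation}
For $k\le1$, the left side is at most $\tau\log2$. If $\omega_n=1$ and $k>1$, it is at most $\sup_{x>0}2\tau xe^{-\mu_0\tau x^2}\le(\tau/\mu_0)^{1/2}$. If $\omega_n=\log n$, it is at most $e^{3\nu c_1}-1$ for $1<k\le M^3$. For $k>M^3$, it is at most
\[
\exp\big(\tau\log k-\tau k/(4eM)\big)\le\exp(-\tau M^2/12),
\]
which tends to zero. This proves \eqref{eq:tau}.

\emph{Step 2: a single cell.} Let $N\ge1$ and $\eps=1/(nMN)$. Let $\mathcal B\subset\Theta$ have diameter at most $\eps^3$ for the norm of Lemma~\ref{lem:arma}. Suppose that its elements all satisfy (A3)(i), or all satisfy (A3)(ii). We show that
\begin{equation}\label{eq:cell}
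\EE\Big[\one\{\max_{t\le n}Y_t\le N\}\sup_{\delta\in\mathcal B\ \mathrm{admissible}}e^{X(\delta)}\Big]\le C,
\end{equation}
an empty supremum being zero.

Fix $\delta^0\in\mathcal B$. If $\delta\in\mathcal B$ is admissible, then $|E_t(\delta)|\le M$, and so
\begin{equation}\label{eq:pseudo}
W_t(\delta)=\eta_t+\sum_{j<t}\gamma_j^0E_{t-j}(\delta)\qquad\text{with }|\eta_t-\beta^{0\prime}x_t|\le M\eps^3 .
\end{equation}
In case (i), this is \eqref{eq:filter} with $\psi=\gamma^0$ and $g(y,w)=ye^{-w}-1$. In case (ii), we add $\gamma^0*W$ to both sides, where $*$ denotes convolution of sequences that vanish for $t\le0$. Since $1/(1+\gamma^0(z))=1-\pi^0(z)$, we obtain
\[
W=\eta-\pi^0*\eta+\pi^0*(E+W).
\]
This is \eqref{eq:filter} with $\psi=\pi^0$ and $g(y,w)=ye^{-w}-1+w$. In both cases $\|\psi\|_1\le e^{B/2}$, and the inputs lie in a cube of half-side $CM\eps^3$ which depends neither on $\delta$ nor on the counts.

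In case (ii), or if $\omega_n=1$, put $w_-=\underline w(\delta^0)-\eps$. Otherwise put $w_-=-\infty$. Since $E_t(\delta)\ge-1$, we have $W_t(\delta)\ge w_-$ on $\mathcal B$. We apply Proposition~\ref{prop:volume} to
\[
f_t(y_{1:t},w)=e^{-1/n}q_t(y_t,w)\,\one\{y_t\le N,\ y_te^{-w}\le M,\ w\ge w_-\}.
\]
As $\partial_w\log q_t(y,w)\le y$ and $N\eps\le1/n$,
\[
\bar f_t(y_{1:t},v)\le q_t(y_t,v)\,\one\{y_te^{-v}\le eM,\ v\ge w_--\eps\}.
\]
By \eqref{eq:q}, the first condition in \eqref{eq:own} holds. Since $g''(y,w)=ye^{-w}$, we may take $G=CM$. It remains to check the second condition in \eqref{eq:own}. Put $\mu=e^v$.

In case (i), $|g'(y,v)|=y/\mu$. The sum vanishes unless $\bar f_t>0$ for some $y_t\ge1$, and this forces $\mu\ge\mu_0$. By \eqref{eq:q} and \eqref{eq:tau}, the sum is then at most $e^{-H}k^\tau\le1+\xi$, and $\rho(1+\xi)\le\rho'$.

In case (ii), $|g'(y,v)|=|y/\mu-1|$. The sum vanishes unless $\mu\ge e^{\underline w(\delta^0)-2\eps}$, which implies $\mu\ge\mu_0$. It is then at most
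\[
e^{-H}\big(|k^\tau-1|+k^{\tau/2}\mu^{-1/2}\big)\le\xi+(1+\xi)e^{\eps-\underline w(\delta^0)/2}.
\]
The product with $\|\psi\|_1$ is at most $\xi e^{B/2}+(1+\xi)e^\eps\rho$, which is at most $\rho'$ for $n$ large.

By \eqref{eq:X}, the expectation in \eqref{eq:cell} is at most $e$ times the sum in Proposition~\ref{prop:volume}. It is therefore at most $e(1+CM\eps)^n(1+CM\eps^2)^n\le C$.

\emph{Step 3: union bound.} For integers $j\ge0$ and $0\le s\le\bar s$, take $N=e^j$ and put $a_{j,s}=(s+1)(j+\log(n(p+1)))$. By Lemma~\ref{lem:arma}, $\Theta\cap\{\|\beta\|_0=s\}$ is covered by at most $\exp(C_1a_{j,s})$ cells as in Step~2. By \eqref{eq:cell} and Markov's inequality, outside an event of probability at most $C\sum_{j,s}e^{-2a_{j,s}}\le C/n^2$, we have $X(\delta)\le(C_1+2)a_{j,s}$ whenever $\delta$ is admissible, $\|\beta\|_0=s$ and $\max_tY_t\le e^j$. We conclude by taking $j=\lceil\log(1+\max_tY_t)\rceil$ and using \eqref{eq:X}. \qed

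\subsection{Proof of Proposition~\ref{prop:ident}}

Put
\[
\Delta_t(\delta)=(\beta-\beta^\star)'x_t+\sum_{j<t}(\gamma_j-\gamma_j^\star)E_{t-j}^\star .
\]

\emph{Step 1: $\Delta_t$ is often large.} Fix $\delta\in\Theta$, and let $S_t=\sum_{j=1}^{t-1}\varrho^jr_{t-j}^\star$. Call $t\in(2d,n]$ \emph{eligible} if
\[
|(\beta-\beta^\star)'x_t|\ge\kappa\|\beta-\beta^\star\|_2\qquad\text{and}\qquad S_{t-2d}\le\frac{8}{\kappa(1-\varrho)} .
\]
This event belongs to $\FF_{t-2d-1}$. On $\Omega_n$ we have $\sum_{t\le n}S_t\le2n/(1-\varrho)$, so at least $\kappa n/2$ times are eligible.

For an eligible $t$, consider $2d+1$ possible values of $(Y_{t-2d},\dots,Y_t)$. In pattern $0$, $Y_t=1$ and the other counts vanish. In pattern $i\in\{1,\dots,2d\}$, $Y_{t-i}=Y_t=1$ and the other counts vanish. By \eqref{eq:decay}, \eqref{eq:Wbound} and induction over these $2d+1$ steps, $S$ and $|W^\star|$ stay bounded by $C$ along each pattern. Hence each pattern has conditional probability at least $c$, and $r_{t-i}^\star\ge c$ in pattern $i$.

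Let $\Delta_t^{(i)}$ be the value of $\Delta_t(\delta)$ in pattern $i$. The residual of a zero count is always $-1$, and so
\[
|\Delta_t^{(i)}-\Delta_t^{(0)}|\ge c|\gamma_i-\gamma_i^\star|,\qquad|\Delta_t^{(0)}|\ge\kappa\|\beta-\beta^\star\|_2-C\|\gamma-\gamma^\star\|_1 .
\]
With \eqref{eq:decay}, this gives $\max_i|\Delta_t^{(i)}|\ge c_2\|\delta-\delta^\star\|$ for a constant $c_2\in(0,1]$. At an eligible time, the event $\{Y_t=1,\ |\Delta_t(\delta)|\ge c_2\|\delta-\delta^\star\|\}$ thus has probability at least $c$ given $\FF_{t-2d-1}$.

We apply the Azuma--Hoeffding inequality along each residue class modulo $2d+1$. For some constant $c_3>0$, the probability that $\Omega_n$ holds and that fewer than $c_3n$ of these events occur is at most $Ce^{-cn}$. By Lemma~\ref{lem:arma} and (A2), $\Theta$ has an $n^{-3}$-net with $e^{o(n)}$ points. On $\Omega_n$, moving $\delta$ to the net changes $\Delta_t$ by at most $2n^{-2}$. Therefore, with probability tending to one, $\Omega_n$ holds and every $\delta\in\Theta$ has at least $c_3n$ times $t$ with
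\begin{equation}\label{eq:success}
Y_t=1,\qquad|\Delta_t(\delta)|\ge c_2\|\delta-\delta^\star\|-3n^{-2}.
\end{equation}

\emph{Step 2: $\Delta_t$ is controlled by $D_n$.} We work on this event. Fix $\delta\in\Theta$, and put $u_t=W_t(\delta)-W_t^\star$ and $a=(1+D_n(\delta))/n$. Subtracting the two recursions gives
\begin{equation}\label{eq:Delta}
\Delta_t(\delta)=u_t-\sum_{j<t}\gamma_jr_{t-j}^\star(e^{-u_{t-j}}-1).
\end{equation}
Let $\Lambda=4/c_3$. Suppose that $z_1,\dots,z_n\ge0$ have sum at most $\Sigma$. Then at most $n/\Lambda$ times $t$ satisfy $z_{t-j}>\Lambda(j+1)\Sigma/n$ for some $0\le j<t$, because each $z_i$ accounts for at most $nz_i/(\Lambda\Sigma)$ of them. We apply this to $r_t^\star$ and to the terms of $D_n(\delta)$. It follows that some $t$ satisfies both \eqref{eq:success} and
\[
r_{t-j}^\star\le2\Lambda(j+1),\qquad Y_{t-j}\log\cosh(u_{t-j}/2)\le\Lambda a(j+1),\qquad0\le j<t .
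\]
If $\log\cosh(u/2)\le x$, then $e^{|u|}-1=2e^{|u|/2}\sinh(|u|/2)\le6\sqrt x\,e^{2x}$. Only times with a positive count contribute to \eqref{eq:Delta}. So if $a\le a_0:=\log(1/\varrho)/(4\Lambda)$,
\[
|\Delta_t(\delta)|\le C\sqrt a\sum_{j\ge0}(j+1)^{3/2}\varrho^{j/2}\le C\sqrt a .
\]
Since $a\ge1/n$, \eqref{eq:success} yields $\|\delta-\delta^\star\|^2\le Ca$. If $a>a_0$, the same bound holds because $\|\delta\|\le B/\kappa+B$ on $\Theta$. \qed

\subsection{Proofs of Theorem~\ref{theo:main} and Corollary~\ref{coro:11}}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
On $\Omega_n$, $\delta^\star$ is admissible. Propositions~\ref{prop:lik} and~\ref{prop:ident} give \eqref{eq:main}. With $\widehat s=\|\widehat\beta\|_0$, the definition \eqref{eq:estimator} then implies
\[
\frac{n}{C_0\omega_n}\|\widehat\delta-\delta^\star\|^2\le C_0(\widehat s+1)\ell_n-\lambda(\widehat s-s^\star).
\]
If $\lambda\ge C_0\ell_n$, the right side is at most $\lambda(s^\star+1)$. This proves (a).

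For (b), let $k_+$ be the number of wrongly selected variables and $k_-$ the number of missed ones. The left side is at least $2\lambda k_-$, and $\widehat s-s^\star=k_+-k_-$. Hence
\[
\lambda(k_++k_-)\le C_0(s^\star+1+k_+)\ell_n .
\]
As $\lambda\ge3C_0(s^\star+1)\ell_n$, this forces $k_+=k_-=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:11}]
Assumptions (A1) and (A3)(i) hold. Let
\[
\mathsf d(y,\mu)=y\log(y/\mu)-y+\mu .
\]
Maximizing $L_n$ amounts to minimizing $\sum_t\mathsf d(Y_t,e^{W_t(\theta)})$. We have $(\sqrt y-\sqrt\mu)^2\le\mathsf d(y,\mu)\le(y-\mu)^2/\mu$, and $\mathsf d(y,\mu)\ge-\log\mu-1$ for $y\ge1$. In particular, $\EE\,\mathsf d(Y_t,\mu_t^\star)\le1$.

Along a run of zeros starting at time $t$, we have $|Z_{t+j}^\star|\le\phi_0^j|Z_t^\star|+1$. Since $\EE|Z_t^\star|\le C$, such a run has length at least $k$ with probability at most $C\phi_0^{k/2}+(1-c)^{\lfloor k/2\rfloor}$. Take $k=\lceil C_2\log n\rceil$ with $C_2$ large. With probability tending to one, any $k$ consecutive times in $[1,n]$ contain a positive count, $\max_{t\le n}Y_t\le e^n$, and
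\[
\sum_{t\le n}\mathsf d(Y_t,\mu_t^\star)\le n^2,\qquad\sum_{n-k<t\le n}\mathsf d(Y_t,\mu_t^\star)\le k^2 .
\]

On this event, let $\theta$ maximize $L_n$ over $\Theta$. Then $\mathsf d(Y_t,e^{W_t(\theta)})\le n^2$ for all $t\le n$, so that $|Z_t(\theta)|\le2n^2$ whenever $Y_t\ge1$. Let $t\le n-k$ with $Y_t\ge1$. The next positive count occurs within $k$ steps, and $Z_{i+1}(\theta)=\phi Z_i(\theta)-\gamma_1$ at the zeros in between. Solving backwards gives $|Z_{t+1}(\theta)|\le|\phi|^{-k}(2n^2+k)$.

Now $\gamma_1E_t(\theta)=Z_{t+1}(\theta)-\phi Z_t(\theta)$, and $|\phi|$ and $|\gamma_1|$ are bounded below on $\Theta$. So $\theta$ is admissible for the first $n-k$ observations, with an exponent $\nu$ that does not depend on $n$. Since $\mathsf d\ge0$, we also have $L_{n-k}(\theta)-L_{n-k}(\theta^\star)\ge-k^2$. The first $n-k$ observations satisfy (A2) with $\kappa/2$. By \eqref{eq:main} and Lemma~\ref{lem:residuals}, the squared error $\|\delta-\delta^\star\|^2$ is $O((\ell_n+k^2)\log n/n)=o_P(1)$. Finally, $\phi=\gamma_2/\gamma_1$.
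\end{proof}

\subsection{Proof of Proposition~\ref{prop:orbit}}\label{sec:proof_orbit}

In this subsection we drop the stars, and constants depend only on $I$ and $\sigma$. Put
\[
m=e^{\beta_0},\qquad b=-\gamma_1,\qquad\bar z=\frac b{1-\phi}=1+\frac\alpha m .
\]
We take $\alpha\le1$ and $m$ large. In particular $b\le1$, $\bar z\le\log3$ and $m\ge e^4$. The chain $Z_{t+1}=\phi Z_t-bE_t$ leaves $(-\infty,\bar z]$ invariant, and $\mu_t\le3m$ there. For $z\le\bar z$, let $\PP_z$ be the law of the counts when $Z_1=z$. The observations have law $\PP_0$. Since $\EE|E_t|\le2$ and $b\le2(1-\phi)$, the bound $\EE|Z_1|\le4$ implies $\EE|Z_t|\le4$ for all $t$.

A sequence $W_t-v_t$ solves the recursion $w_{t+1}=T_\theta(Y_t,w_t)$ if and only if
\begin{equation}\label{eq:F}
v_{t+1}=F_t(v_t),\qquad F_t(v)=\phi v+br_t(e^v-1).
\end{equation}
Each $F_t$ is an increasing convex bijection of $\RR$ that fixes $0$. Put $\Lambda_t=F_t'(0)=\phi+br_t$ and $\Pi_t=\Lambda_1\cdots\Lambda_{t-1}$.

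\subsubsection{Contraction and stationarity}

\begin{lemma}\label{lem:stat}
There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $m$ large,
\begin{equation}\label{eq:contr}
\EE[\Lambda_t^\sigma\mid Z_t=z]\le1-\alpha_0/m\qquad\text{for all }z\le\bar z .
\end{equation}
The chain has a unique stationary distribution, which is ergodic and satisfies $\EE|Z_1|\le4$. If $\Pst$ denotes the stationary law, then $\PP_0\ll\Pst$ on sequences of counts.
\end{lemma}

\begin{proof}
Put $a=\phi+b=1+(1-\phi)\alpha/m\in[1,2]$. By strict concavity,
\[
(a+x)^\sigma\le a^\sigma+\sigma a^{\sigma-1}x-c\min(x^2,1)\qquad\text{for }x\ge-a .
\]
If $Y$ is Poisson with mean $\mu$, then $|Y/\mu-1|\ge\min(1,\mu^{-1/2})$ with probability at least $c$. This follows from the event $\{Y=0\}$ for bounded $\mu$, and from the central limit theorem for large $\mu$. Taking $x=bE_t$ and using $\mu_t\le3m$, we bound the left side of \eqref{eq:contr} by $1+\alpha/m-c_4/m$, with $c_4\in(0,1]$ independent of $\alpha$. Set $\alpha_0=c_4/2$.

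By \eqref{eq:contr}, $\Pi_t\to0$ exponentially fast almost surely. Let $z\le z'\le\bar z$. Under $\PP_z$, the filter started from $z'$ is $W_t-v_t$ with $v_1=z-z'\le0$, and convexity gives $|v_t|\le|v_1|\Pi_t$. Since $\mu_t\le3m$ and $\EE Y_t\le3m$, the log-likelihood ratio
\[
\sum_{t\le n}\big(Y_tv_t+\mu_t(e^{-v_t}-1)\big)
\]
of $\PP_z$ with respect to $\PP_{z'}$ has a finite limit $\PP_z$-almost surely. The singular part of $\PP_z$ is carried by the set where the likelihood ratio tends to infinity. Hence $\PP_z\ll\PP_{z'}$.

The chain is Feller and has bounded first moments, so a stationary distribution exists. Any two-sided stationary version satisfies $Z_t=-b\sum_{j\ge1}\phi^{j-1}E_{t-j}$. Hence $Z_t\le\bar z$, $\EE|Z_t|\le4$ and $\EE Z_t=0$. Every stationary distribution therefore charges $[0,\bar z]$, and the corresponding law of the counts dominates $\PP_0$.

Two ergodic stationary distributions thus give laws of the counts that are not mutually singular, and hence are equal. The law of the counts determines the stationary distribution, because $W_t$ is asymptotic to the filter started from $\beta_0+\bar z$. Uniqueness follows by ergodic decomposition.
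\end{proof}

\subsubsection{The repelling solution}

From now on $\alpha\in[\alpha_0/2,\alpha_0]$. Define
\[
V_t=\sup\{v\ge0:F_k\circ\dots\circ F_t(v)\to0\text{ as }k\to\infty\},\qquad R_t=W_t-V_t .
\]

\begin{lemma}\label{lem:V}
Suppose that $Z_1\le\bar z$ and $\EE|Z_1|\le4$. Almost surely, $0<V_t<\infty$ and $V_{t+1}=F_t(V_t)$. Moreover, $R_t$ is almost surely equal to a function of the counts that does not depend on the law of $Z_1$, and
\begin{equation}\label{eq:tail}
\PP(V_1>x)\le Cx^{-1/4}\qquad\text{for }x\ge m^3 .
\end{equation}
\end{lemma}

\begin{proof}
The recursion holds because $F_t$ is an increasing bijection of $[0,\infty)$. For $v\ge0$ we have $F_t(v)\le\Lambda_tve^v$. So if $0\le v_1\le1/(e\sum_t\Pi_t)$, induction gives $v_t\le ev_1\Pi_t$ for all $t$. Hence $V_1>0$.

All solutions started in $[W_1,\beta_0+\bar z]$ are asymptotic to $W_t$. Thus $R_1$ is the infimum of the starting points whose solution is asymptotic to the one started from $\beta_0+\bar z$. This is a function of the counts alone, and then so is each $R_t$.

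It remains to prove \eqref{eq:tail}. If $Z_t\ge-\phi^{-k/2}$, then $Z_{t+j}\ge-1$ for $j\ge k/2$ along a run of zeros. Each further zero then has probability at most $e^{-m/e}\le\phi$. Hence
\[
\PP(Y_t=\dots=Y_{t+k-1}=0)\le4\phi^{k/2}+\phi^{\lfloor k/2\rfloor}.
\]
Let $k$ satisfy $\phi^{-k}\ge m$. Outside an event of probability $C\phi^{k/2}$, each window $[t,2t+k)$ with $t\ge1$ contains a positive count. Suppose that this is so, and that a solution of \eqref{eq:F} satisfies $v_t\ge\phi^{-2(k+t)}$. At the first time $t'\ge t$ with a positive count, $v_{t'}\ge\phi^{-(k+t)}\ge m$ and $r_{t'}\ge1/(3m)$. Therefore
\[
v_{t'+1}\ge\frac b{3m}\big(\exp(\phi^{-(k+t)})-1\big)\ge\phi^{-4(k+t)}\ge\phi^{-2(k+t'+1)}.
\]
By iteration, the solution is unbounded. So $V_1\le\phi^{-2(k+1)}$, which proves \eqref{eq:tail}.
\end{proof}

\subsubsection{Its likelihood exceeds the true one}

Put
\[
X_t=(Y_tR_t-e^{R_t})-(Y_tW_t-e^{W_t})=\mu_t(1-e^{-V_t}-r_tV_t).
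\]

\begin{lemma}\label{lem:gain}
For $m$ large, $X_1$ is integrable under $\Pst$ and has positive mean.
\end{lemma}

\begin{proof}
We work under $\Pst$. If $Y_1\ge1$, then \eqref{eq:F} gives $V_1\le\log(1+3mV_2/b)$. By \eqref{eq:tail},
\begin{equation}\label{eq:L2}
\EE(Y_1V_1)^2+\EE X_1^2\le m^C .
\end{equation}

We call an event \emph{negligible} if its probability is $O(m^{-K})$ for every $K$, uniformly in $\phi$ and $\alpha$. Following \cite{EKY13}, we write $\chi\prec x$, or $\chi=O_\prec(x)$, if $\{|\chi|>m^\eps x\}$ is negligible for every $\eps>0$. By stationarity, such bounds hold simultaneously at $m$ consecutive times. If $\chi\prec m^{-a}$ and $\EE\chi^2\le m^C$, then $\EE|\chi|=O(m^{-a+\eps})$ for every $\eps>0$.

\emph{Step 1: $Z_t\prec m^{-1/2}$ and $E_t\prec m^{-1/2}$.} Let $0<\eps<1/2$, $h=m^{-1/2+\eps}$ and $\Psi(z)=(|z|-h)^+$. Then
\[
\Psi(Z_2)\le\phi\Psi(Z_1)+\big(b|E_1|-(1-\phi)h\big)^+ .
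\]
On $\{Z_1\ge-9\}$, every conditional $L^q$ norm of $E_1$ is $O(m^{-1/2})$, so the last term has conditional mean $O(m^{-K})$ for every $K$. On $\{Z_1<-9\}$, its conditional mean is at most $2b\le(1-\phi)\Psi(Z_1)/2$. As $\EE\Psi(Z_2)=\EE\Psi(Z_1)<\infty$, we get $\EE\Psi(Z_1)=O(m^{-K})$. So $\{|Z_1|>2h\}$ is negligible, and both bounds follow.

Next, apply the Burkholder and Doob inequalities to the martingale differences $E_t\one\{|Z_t|\le h\}$ and $Z_tE_t\one\{|Z_t|\le h\}$. Since $\eps$ is arbitrary, they give for $k\le m$
\begin{equation}\label{eq:mart}
\max_{j\le k}\Big|\sum_{t\le j}E_t\Big|\prec(k/m)^{1/2},\qquad\sum_{t\le k}Z_tE_t\prec k^{1/2}/m .
\end{equation}

\emph{Step 2: $V_t\prec1/m$.} Let $k=\lfloor m^{1-\eps}\rfloor$. We have $\log\Lambda_t=bE_t+O_\prec(1/m)$. By \eqref{eq:mart}, outside a negligible event, $|\log\Pi_t|\le1$ and $r_t\ge1/2$ for all $t\le k+1$. When $r_t\ge1/2$, we have $F_t(v)\ge\Lambda_tv(1+cv)$ for $v\ge0$. Hence $V_t\ge V_1/e$ for $t\le k$, and
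\[
\log V_{k+1}\ge\log V_1-1+k\log(1+cV_1/e).
\]
If $V_1>m^{-1+2\eps}$, the right side is at least $cm^\eps$ for $m$ large. By \eqref{eq:tail}, this event is negligible.

\emph{Step 3: expansion.} Put $U_t=\min(V_t,1)$, which equals $V_t$ outside a negligible event. Recall that $\mu_t=me^{Z_t}$ and $r_t=1+E_t$. By Steps 1 and 2, Taylor expansions of $X_t$ and of \eqref{eq:F} give
\begin{align*}
X_t&=-m\big(E_tU_t+U_t^2/2\big)-mZ_tE_tU_t+O_\prec(m^{-3/2}),\\
U_{t+1}-U_t&=(\phi+b-1)U_t+b\big(E_tU_t+U_t^2/2\big)+O_\prec(m^{-5/2}).
\end{align*}
The same bracket appears in both lines. Since $m(\phi+b-1)/b=\alpha/\bar z$, eliminating it gives
\begin{equation}\label{eq:cob}
X_t-\frac\alpha{\bar z}U_t+\frac mb(U_{t+1}-U_t)=-mZ_tE_tU_t+O_\prec(m^{-3/2}).
\end{equation}
We average \eqref{eq:cob} over $t\le k:=\lfloor m^{1/3}\rfloor$. The second expansion shows that $U_t-U_1\prec km^{-3/2}$ in this range. By \eqref{eq:mart},
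\[
\frac mk\sum_{t\le k}Z_tE_tU_t=\frac{mU_1}k\sum_{t\le k}Z_tE_t+O_\prec(km^{-3/2})\prec m^{-7/6}.
\]
By \eqref{eq:L2}, the average of the left side of \eqref{eq:cob} has second moment at most $m^C$. Taking expectations and using stationarity, we obtain
\begin{equation}\label{eq:EX}
\EE X_1=\frac\alpha{\bar z}\,\EE U_1+o(1/m).
\end{equation}

\emph{Step 4: $\EE U_1\ge c/m$.} By \eqref{eq:F},
\[
\log\phi\le\log V_2-\log V_1\le\log\Lambda_1+V_1\one\{Y_1\ge1\}.
\]
The middle term is therefore integrable. Its mean is zero by the ergodic theorem, since $n^{-1}(\log V_{n+1}-\log V_1)\to0$ in probability. By \eqref{eq:contr} and Jensen's inequality, $\EE\log\Lambda_1\le-\alpha_0/m$. Hence
\[
\frac{\alpha_0}m\le\EE\big[V_1\one\{Y_1\ge1\}\big]\le\EE U_1+\EE\big[Y_1V_1\one\{V_1>1\}\big].
\]
The last term is $o(1/m)$, by \eqref{eq:L2} and Step~2. Since $\alpha\ge\alpha_0/2$, \eqref{eq:EX} gives $\EE X_1\ge c/m$ for $m$ large.
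\end{proof}

\subsubsection{End of the proof}

With expectations taken under $\Pst$, define
\[
\mathcal L(h)=\EE\big[Y_1(R_1+h)-e^{R_1+h}\big],\qquad\mathcal L_W=\EE\big[Y_1W_1-e^{W_1}\big].
\]
Both are finite, by \eqref{eq:L2} and because $W_1$ is bounded above. Lemma~\ref{lem:gain} says that $\mathcal L(0)>\mathcal L_W$. Since $R_1<W_1$, we also have $\mathcal L'(0)=\EE[e^{W_1}-e^{R_1}]>0$.

\emph{Proof of \textup{(a)}.} Fix $k$. Under $\PP_0$, the event that $Y_t=\lceil2\mu_t\rceil$ for all $t\le k$ has positive probability. On this event, induction gives $r_t\in[2,3]$ and $Z_{t+1}\in[-4,0]$ for $t\le k$. By the Markov property and \eqref{eq:tail}, $V_{k+1}\le x_0$ with conditional probability at least $1/2$, where $x_0$ does not depend on $k$. As $F_t(v)\ge\Lambda_tv$, we then have $V_1\le x_0(\phi+2b)^{-k}$. This tends to zero as $k$ grows.

Assertions (b) and (c) are properties of the sequence of counts. Since $\PP_0\ll\Pst$, it is enough to prove them under $\Pst$.

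\emph{Proof of \textup{(b)}.} The convergence follows from the ergodic theorem applied to $Y_t$, $Y_tR_t$ and $e^{R_t}$. By \eqref{eq:F}, $Y_te^{-R_t}=r_te^{V_t}\le r_t+V_{t+1}/b$. We conclude with \eqref{eq:tail} and the Borel--Cantelli lemma.

\emph{Proof of \textup{(c)}.} Let $\Omega$ be the Polish space of sequences $\omega=(W_t,Y_t)_{t\ge1}$, and let $S$ be the shift. Fix $\omega$ such that $n^{-1}\sum_{t\le n}Y_t\to\EE Y_1$ and such that the empirical measures of $(S^{t-1}\omega)_{t\le n}$ converge weakly to $\Pst$. Almost every $\omega$ has these properties. By a diagonal argument, it suffices to show that $\limsup n^{-1}L_n(\theta_n)\le\mathcal L(0)$ along any subsequence on which $\theta_n\to\theta$.

Fix $\bar w>\beta_0+\bar z$. For $\theta'$ close to $\theta$, extend $T_{\theta'}(y,\cdot)$ to the compact space $[-\infty,\bar w]$ by letting it fix $-\infty$. It maps this space into itself and is jointly continuous in $(\theta',w)$. The empirical measures of $(S^{t-1}\omega,W_t(\theta_n))_{t\le n}$ are tight on $\Omega\times[-\infty,\bar w]$. Pass to a further subsequence along which the upper limit is attained and these measures converge, to $Q$ say. Then $Q$ has first marginal $\Pst$ and is invariant under
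\[
\mathcal T(\omega,w)=\big(S\omega,T_\theta(Y_1,w)\big).
\]
With the convention $0\times(-\infty)=0$, the function $Y_1(w-\bar w)-e^w$ is nonpositive and upper semicontinuous. Therefore
\begin{equation}\label{eq:usc}
\limsup n^{-1}L_n(\theta_n)\le\int(Y_1w-e^w)\,dQ .
\end{equation}

Let $\mathcal A$ be a $\mathcal T$-invariant set. The first marginal of the restriction of $Q$ to $\mathcal A$ is shift invariant and dominated by $\Pst$. By ergodicity, it equals $Q(\mathcal A)\Pst$.

Put $v=W_1-w$, and let $\mathcal A$ be one of the invariant sets $\{v<0\}$, $\{0<v<V_1\}$ and $\{V_1<v<\infty\}$. The map $\mathcal T$ multiplies $|v|/V_1$ by
\[
\frac{F_1(v)/v}{F_1(V_1)/V_1}.
\]
By convexity, this factor stays on one side of $1$ throughout $\mathcal A$, and it differs from $1$ when $Y_1\ge1$. The integral of $\arctan(|v|/V_1)$ over $\mathcal A$ is unchanged by $\mathcal T$, so $Y_1=0$ almost everywhere on $\mathcal A$. Thus $Q(\mathcal A)\Pst(Y_1\ge1)=0$, that is, $Q(\mathcal A)=0$.

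The measure $Q$ is therefore carried by the invariant sets $\{w=W_1\}$, $\{w=R_1\}$ and $\{w=-\infty\}$. The integral in \eqref{eq:usc} is then a convex combination of $\mathcal L_W$, $\mathcal L(0)$ and $-\infty$, and is at most $\mathcal L(0)$. \qed

\subsection{Proof of Theorem~\ref{theo:sharp}}

Part (a) is contained in Lemma~\ref{lem:stat}. For (b), put $V=\beta_0^\star-R_1>0$ and define a random parameter $\tilde\theta$ by
\[
\tilde\phi=\phi^\star,\qquad\tilde\gamma_1=\gamma_1^\star-(1-\phi^\star)V,\qquad\tilde\beta_0=\beta_0^\star+h-V,\qquad\text{where }h=\log(\tilde\gamma_1/\gamma_1^\star)>0 .
\]
Substitution in \eqref{eq:T} gives $W_1(\tilde\theta)=R_1+h$ and
\[
T_{\tilde\theta}(y,w+h)=T_{\theta^\star}(y,w)+h\qquad\text{for all }y\text{ and }w .
\]
Hence $W_t(\tilde\theta)=R_t+h$ for every $t$. By Proposition~\ref{prop:orbit}(b), almost surely $n^{-1}L_n(\tilde\theta)\to\mathcal L(h)$, and $\max_{t\le n}r_t(\tilde\theta)\le n^6$ for all large $n$.

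As $V\to0$, we have $\tilde\theta\to\theta^\star$ and $h\downarrow0$. Since $\mathcal L'(0)>0$, there is $\eta>0$ such that $\tilde\theta\in\Theta$ and $\mathcal L(h)>\mathcal L(0)$ on $\{V<\eta\}$. This event has positive probability by Proposition~\ref{prop:orbit}(a). Almost surely on it, any sequence of maximizers, over $\Theta$ or over its admissible part, satisfies
\[
\liminf_{n\to\infty}n^{-1}L_n(\widehat\theta_n)\ge\mathcal L(h)>\mathcal L(0).
\]
By Proposition~\ref{prop:orbit}(c), no subsequence of $(\widehat\theta_n)$ converges to $\theta^\star$. \qed

\end{document}
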